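# The Missing Gradient: Backpropagating ESD Calibrates Where Minimizing It Overfits

Claude

*Autonomous unpublished manuscript*

## Abstract

Trainable calibration measures are often optimized for many epochs on one held-out split. Expected Squared Difference (ESD) works well in this role, although backpropagation ignores the rank indicators in its definition. We ask whether it would work better if it were really minimized, and we prove that it can work much worse. In a model of interleaved training that can fit each held-out example separately, we show that (1) minimizing the objective leaves a constant true calibration error, for ESD and for every other calibration measure, however large the split, and (2) backpropagating ESD on the same objective and data recovers the true probabilities at a polynomial rate, with no early stopping. We also show that (3) for smooth kernel measures, the term that ESD omits produces an explicit first-order generalization gap. In our model, exact gradient descent removes at most one third of a small miscalibration, whatever the kernel, regularization weight or stopping time. Detaching the kernel from the gradient eliminates this gap.

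## 1 Introduction

Neural networks are often overconfident (Guo et al., 2017). One remedy is to add a calibration measure to the negative log-likelihood (NLL). Because the NLL soon fits its own training data, Karandikar et al. (2021) evaluate the measure on a separate split, a scheme called *interleaved training*. That split is itself reused at every epoch, by a model that is able to memorize it.

Measures such as MMCE (Kumar et al., 2018) and SB-ECE (Karandikar et al., 2021) replace hard bins by kernels or soft bins, so that gradients can pass through them. ESD (Yoon et al., 2023) keeps hard indicators, yet it gave the lowest test calibration error in its authors' experiments. They suggest that indicators are no obstacle to training, and they argue that backpropagation gives an unbiased gradient of the population ESD.

That argument fails: backpropagation omits a term of the gradient. We ask what restoring the term, or minimizing ESD by any other means, would achieve. Our contributions are the following.

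- We prove that minimizing any calibration measure fails in a simple model of interleaved training. Moving confidences according to the observed labels costs less than half as much as correcting them (Theorem 1).
- We prove that backpropagation through the unmodified ESD estimator succeeds in the same model. The miscalibration has fixed size, and the bound holds for all training times simultaneously (Theorem 2).
- We compute the effect of the omitted term for smooth kernels and linear models of any dimension (Theorem 3). In our model, with a rich kernel and a large weight, exact gradients correct only the fraction $1/(1+m(m+1))$ of the degree-$m$ Legendre component of a small miscalibration. Detached gradients correct all of it.

## 2 Related Work

**Trainable calibration measures** include MMCE, SB-ECE and the differentiable ECE of Bohdal et al. (2021). ESD builds on the cumulative error of Gupta et al. (2021). The uninformative derivatives of ranks are usually treated as a defect to repair (Rolínek et al., 2020). Tricella (2026) proves consistency of a calibration-penalized logistic regression in fixed dimension, whereas our dimension grows with the sample. Carrell et al. (2022) study the gap between training and test calibration empirically.

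Theorem 1 is closest to work on the **distance to calibration**. Błasiok et al. (2023) distinguish the true distance from a lower distance, in which predictions may move according to their labels. Qiao and Zheng (2024) relate the lower distance to calibration of a finite sequence, and Gopalan et al. (2026) characterize it by optimal transport. We borrow this distinction. We add a quantitative gap in squared cost for a whole class of smooth miscalibrations, and an analysis of which side of the gap training reaches.

**Stopped gradients** also have precedents. Karandikar et al. (2021) report that stopping a different gradient repairs the AvUC loss. Multicalibration algorithms shift a group of predictions while holding its membership fixed (Hébert-Johnson et al., 2018). Our comparison is analogous to that between residual-gradient and temporal-difference learning (Baird, 1995), and our gap is a covariance penalty in the spirit of Efron (2004). We know of no earlier guarantee for backpropagation through ESD.

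## 3 Problem Setup

### 3.1 Calibration Error and Measures

We consider the confidence assigned to one fixed class. The calibration split has $n$ fixed inputs, with confidences $z_i$ and independent labels $y_i\sim\mathrm{Bernoulli}(p_i)$. Put $r_i=y_i-z_i$ and $\xi_i=y_i-p_i$. For vectors, $\langle x,x'\rangle=\frac1n\sum_i x_ix_i'$, with norm $\|\cdot\|$. For functions on $[0,1]$, $\|\cdot\|$ is the $L^2$ norm. Functions act on vectors coordinatewise, and $I(\cdot)$ is the indicator.

The *true calibration error* is the smooth calibration error (Kakade and Foster, 2008) under fresh labels:
$$\mathrm{CE}(z)=\sup_f\,\langle f(z),p-z\rangle\le\|p-z\|,$$
where $f:\mathbb R\to[-1,1]$ ranges over 1-Lipschitz functions.

Say that $z$ is *calibrated on the sample* if the mean label on each level set of $z$ equals the value of $z$ there. A *calibration measure* is any $L(z,y)\in[0,\infty]$ that vanishes in this case. Examples are binned ECE, the plug-in MMCE with any kernel, the "bin" variant of SB-ECE, and the plug-in ESD,
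$$\mathrm{ESD}_0=\frac1n\sum_l D(z_l)^2,\qquad D(\alpha)=\frac1n\sum_j I(z_j\le\alpha)\,r_j .$$

The unbiased estimator of Yoon et al. expands to
$$\mathrm{ESD}=\frac1{n(n-1)(n-2)}\sum_{i,j,l\ \text{distinct}}I(z_i\le z_l)I(z_j\le z_l)\,r_ir_j .$$
The plug-in version averages the same terms over all triples. At most a fraction $3/n$ of the triples have a repeated index, and $|r_ir_j|\le(r_i^2+r_j^2)/2$. Hence
$$|\mathrm{ESD}-\mathrm{ESD}_0|\le 6\|r\|^2/n. \tag{1}$$

### 3.2 A Model of Interleaved Training

Suppose that training with the NLL alone gives the confidences $u_i=i/n$, while the true probabilities are $p_i=u_i+e(u_i)$. We assume
$$e\in C^2[0,1],\qquad e(0)=e(1)=0,\qquad \int_0^1e=0,\qquad 0<\ell:=\max|e'|\le\tfrac14 .$$
For example, $e(t)=t(1-t)(1-2t)/4$ describes a symmetrically overconfident classifier.

To model a network that can fit individual examples, we let $z\in\mathbb R^n$ be free. We replace the NLL by a quadratic centered at its minimizer. The objective is then
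$$F(z)=\|z-u\|^2+\lambda L(z,y). \tag{2}$$
Section 6 allows shared parameters and evaluates on new inputs.

### 3.3 Backpropagation Does Not Differentiate ESD

Backpropagation gives the indicators derivative zero. It therefore computes $-\frac n2\,\partial\,\mathrm{ESD}/\partial z_i$ as
$$v_i(z)=\frac1{(n-1)(n-2)}\sum_{j,l:\ i,j,l\ \text{distinct}}I(z_i\le z_l)I(z_j\le z_l)\,r_j . \tag{3}$$
The label $y_i$ does not occur in $v_i$.

Appendix D of Yoon et al. exchanges this derivative with the expectation. To see that the exchange is invalid, let $U$ be uniform on $[0,1]$ and let $Y$ be an independent fair bit. Suppose that the input determines both, and put
$$Z_\theta=U+\theta(2Y-1)U(1-U).$$
At $\theta=0$, the factor $2Y_i-1$ is independent of $(v_i,U_i)$. The backpropagated derivative thus has mean zero at every batch size.

On the other hand, $D_\theta(\alpha)=\mathbb E[I(Z_\theta\le\alpha)(Y-Z_\theta)]$ satisfies
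$$D_0(\alpha)=\tfrac12\alpha(1-\alpha),\qquad \partial_\theta D_\theta(\alpha)\big|_{\theta=0}=-\tfrac12\alpha(1-\alpha).$$
The density of $Z_\theta$ is smooth and even in $\theta$ near zero. So the population ESD, which integrates $D_\theta^2$ against this density, has derivative $-\frac12\int_0^1\alpha^2(1-\alpha)^2d\alpha=-1/60$.

## 4 Minimizing a Calibration Measure Overfits

Correcting the confidences to $z=p$ costs about $\|e\|^2$ in Eq. (2). There is a much cheaper way to make $L$ vanish.

**Theorem 1.** *With probability tending to one as $n\to\infty$, the following holds for all calibration measures $L$ and all $\lambda>0$ simultaneously. Every $z$ with $F(z)\le\inf F+1/n$ satisfies*
$$F(z)\le0.45\|e\|^2,\qquad \|z-p\|\ge0.3\|e\|,\qquad \mathrm{CE}(z)\ge\frac{\|e\|^2}{5\ell}.$$
*The same holds for the unbiased ESD when $\lambda\le\sqrt n$.*

The measured error $L$ is therefore $O(1/\lambda)$, while the true error stays bounded below. Since the statement is simultaneous, tuning the measure or its weight cannot help.

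*Proof.* By Lemma 1.1 below, some $z^\circ\in[0,1]^n$ is calibrated on the sample and satisfies $\|z^\circ-u\|^2\le0.445\|e\|^2$. Comparing $z$ with $z^\circ$ shows that $F(z)$ and $\|z-u\|^2$ are at most $0.45\|e\|^2$ for large $n$. For the unbiased ESD, Eq. (1) shows that $F$ differs from its plug-in version by at most $12(1+\|z-u\|^2)/\sqrt n$, so the same two bounds hold.

Since $\|p-u\|\to\|e\|$ and $1-\sqrt{0.45}>0.3$, the triangle inequality gives the second claim.

For the third, note that $t\mapsto t+e(t)$ is an increasing bijection of $[0,1]$. Define $f(t+e(t))=e(t)$, and put $f=0$ outside $[0,1]$. Then $|f|\le\ell/2$, and $f$ has Lipschitz constant at most $4\ell/3\le1/3$. Therefore
$$f(z_i)(p_i-z_i)\ge e(u_i)(p_i-z_i)-\tfrac12(p_i-z_i)^2=\tfrac12\left[e(u_i)^2-(z_i-u_i)^2\right].$$
The right side has average at least $(0.275-o(1))\|e\|^2$. The admissible test function $3f/(4\ell)$ now gives the claim. ∎

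**Lemma 1.1.** *For each $\gamma>0$, with probability tending to one, some $z^\circ\in[0,1]^n$ is calibrated on the sample and satisfies $\|z^\circ-u\|\le\frac23\|e\|+\gamma$.*

*Proof.* Let $U$ be uniform and let $Y\mid U\sim\mathrm{Bernoulli}(U+e(U))$. The two classes have sub-probability densities
$$\mu_1(t)=t+e(t),\qquad \mu_0(t)=1-t-e(t).$$
We transport them separately to
$$\nu_1(t)=t\,(1-e'(t)/3),\qquad \nu_0(t)=(1-t)(1-e'(t)/3).$$
Both $\mu_1$ and $\nu_1$ are at least $3t/4$. Both $\mu_0$ and $\nu_0$ are at least $3(1-t)/4$.

Put $E(t)=\int_0^te$ and $j_y(t)=\int_0^t(\mu_y-\nu_y)$. Integration by parts gives
$$j_1=\frac{te+2E}3,\qquad j_0=\frac{(1-t)e-2E}3 .$$
Both vanish at $1$, so the masses agree and there is an increasing map $T_y$ carrying $\mu_y$ to $\nu_y$.

We bound its cost by the interpolation argument of Benamou and Brenier (2000). Let $Q_\tau$ be the quantile function of the density $g_\tau=(1-\tau)\mu_y+\tau\nu_y$. Then $\partial_\tau Q_\tau=j_y(Q_\tau)/g_\tau(Q_\tau)$. Jensen's inequality and a change of variables give
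$$\int(T_y(t)-t)^2\mu_y(t)\,dt=\int(Q_1-Q_0)^2\le\int_0^1\!\!\int_0^1\frac{j_y^2}{g_\tau}\,dt\,d\tau .$$
For $T=T_Y(U)$, Lemma 1.2 then yields
$$\mathbb E(T-U)^2\le\frac43\int_0^1\left(\frac{j_1^2}t+\frac{j_0^2}{1-t}\right)dt=\frac4{27}\int_0^1\left(e^2+\frac{4E^2}{t(1-t)}\right)dt\le\frac49\|e\|^2 .$$

The variable $T$ has a positive density, and $\mathbb E[Y\mid T]=T$. Fix $M>2/\gamma$ and place the points $T_{y_i}(u_i)$ in $M$ bins of equal width. Let $z_i^\circ$ be the mean label in the bin of point $i$. This vector is calibrated on the sample.

By the law of large numbers, the mean label of each bin converges to $\mathbb E[T\mid T\in\text{bin}]$, which lies in that bin. Likewise, $\frac1n\sum_i(T_{y_i}(u_i)-u_i)^2$ converges to $\mathbb E(T-U)^2$. Hence $\|z^\circ-u\|\le\frac23\|e\|+1/M+o_{\mathbb P}(1)$. ∎

**Lemma 1.2** (a classical inequality of Hardy type). *We have $\int_0^1E(t)^2/(t(1-t))\,dt\le\frac12\|e\|^2$.*

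*Proof.* Put $g(t)=t(1-t)$. Since $E=O(g^2)$, integration by parts leaves no boundary terms, and
$$0\le\int(E'-Eg'/g)^2=\int E'^2+\int E^2g''/g=\|e\|^2-2\int E^2/g .\qquad∎$$

## 5 Backpropagating ESD Does Not Overfit

Take $L$ to be the unbiased ESD. Full-batch backpropagation on Eq. (2) is the iteration
$$z^0=u,\qquad z^{k+1}=z^k-h(z^k-u)+h\lambda\,v(z^k). \tag{4}$$

**Theorem 2.** *There are $c\in(0,\frac14)$, $C$ and $n_0$, depending only on $e$, with the following property. For $n\ge n_0$, with probability at least $1-2n^{-2}$,*
$$\mathrm{CE}(z^k)\le\|z^k-p\|\le\frac1{8\sqrt\lambda}+(1-h)^k+C\lambda\sqrt{\frac{\log n}n}$$
*simultaneously for all $1\le\lambda\le n^c$, all $0<h\le1/(1+\lambda)$ and all $k\ge0$.*

With $\lambda=n^c$, the error falls to $O(n^{-c/2})$ and stays there forever. The objective value is then at least $\|e\|^2-o(1)$, whereas Theorem 1 puts its infimum at no more than $0.45\|e\|^2$. Backpropagation stays far from the minimum, and by Theorem 1 it could not be calibrated if it reached it.

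The proof is in Appendix A. Up to $O(1/n)$, the update $v_i$ is one common function evaluated at $z_i$, so it treats nearby positive and negative examples alike. This observation is not enough by itself. The remainder depends on the labels and is as large as the spacing between confidences, so neighbors can exchange ranks. We show that these exchanges stay local for all time.

## 6 Ablation Study

### 6.1 Restoring the Missing Term

To isolate the cause, we take a smooth measure and switch one term of its gradient on or off. Let $\Phi$ be a compactly supported $C^2$ map from $\mathbb R$ to a separable Hilbert space $\mathcal H$. For $\varphi\in\mathcal H$, write $\varphi(t)=\langle\varphi,\Phi(t)\rangle_{\mathcal H}$. Define
$$L=\|R_z\|_{\mathcal H}^2,\qquad R_z=\frac1n\sum_i(y_i-z_i)\Phi(z_i).$$
After a smooth cutoff away from $[0,1]$, this covers the squared MMCE with a Gaussian kernel. It also covers a softened plug-in ESD with sigmoid weights and fixed thresholds.

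Consider any linear model $z=a+J\theta$ with $\theta\in\mathbb R^d$, any probabilities $p$, and the objective $|\theta|^2+\lambda L$. Write $J^*$ for the adjoint with respect to $\langle\cdot,\cdot\rangle$. Starting from $\theta^0=0$, iterate
$$\theta^{k+1}=(1-h)\theta^k+h\lambda J^*v^\sigma(z^k),\qquad v_i^\sigma(z)=R_z(z_i)-\sigma\,(y_i-z_i)R_z'(z_i). \tag{5}$$
The choice $\sigma=1$ is exact gradient descent. The choice $\sigma=0$ detaches $\Phi(z_i)$, as ESD does with its indicators.

Put $\Theta=JJ^*$. Define $b\in\mathcal H$ and positive semidefinite operators $S,N$ on $\mathcal H$ by
$$\langle\varphi,b\rangle_{\mathcal H}=\langle\varphi(p),p-a\rangle,\qquad \langle\varphi,S\varphi\rangle_{\mathcal H}=\langle\varphi(p),\Theta\varphi(p)\rangle,$$
$$\langle\varphi,N\varphi\rangle_{\mathcal H}=\frac1n\sum_i\Theta_{ii}\,p_i(1-p_i)\,\varphi'(p_i)^2 .$$
The weight in $N$ is the influence of an example on its own prediction, multiplied by the variance of its label. Finally, define the deterministic sequence
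$$\varphi^0=0,\qquad\varphi^{k+1}=(1-h)\varphi^k+h\lambda\left[b-(S+\sigma N)\varphi^k\right]. \tag{6}$$

We evaluate on any fixed test inputs, with confidences $\tilde z=\tilde a+\tilde J\theta$ and true probabilities $\tilde p$. These may be the calibration inputs themselves.

**Theorem 3.** *Fix $\Phi$, $\lambda$ and a bound on the operator norms of $J$ and $\tilde J$. There are $c,C>0$ depending only on these such that the following holds. Let $h,\varepsilon,\delta\in(0,c]$, and suppose $\|p-a\|\le\varepsilon$ and $\|\tilde p-\tilde a\|\le\varepsilon$. For each 1-Lipschitz $f:\mathbb R\to[-1,1]$, with probability at least $1-C/(n\delta^2)$, we have for all $k$ and both $\sigma\in\{0,1\}$*
$$R_{z^k}=b-(S+\sigma N)\varphi^k+O(\varepsilon^2+\delta),$$
$$\langle f(\tilde z^k),\tilde p-\tilde z^k\rangle=\big\langle f(\tilde p),\ \tilde p-\tilde a-\tilde JJ^*\varphi^k(p)\big\rangle+O(\varepsilon^2+\delta).$$
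*The implied constants are at most $C$. In particular, they do not depend on $n$, $d$ or $k$.*

The proof is in Appendix B. Training reduces the measured residual by $(S+\sigma N)\varphi^k$, but only $S\varphi^k$ survives on fresh labels. The difference $\sigma N\varphi^k$ vanishes when the weights are detached.

### 6.2 Can Tuning Repair the Exact Gradient?

Return to Section 3.2, where $J=\sqrt n\,\mathrm{Id}$ and $\Theta=\mathrm{Id}$, and replace $e$ by $\varepsilon e$. Up to $O(\varepsilon+1/n)$, the forms of $b/\varepsilon$, $S$ and $N$ are
$$\int e\varphi,\qquad\int\varphi^2,\qquad\int t(1-t)\varphi'^2 . \tag{7}$$
In this subsection, $b$, $S$, $N$ and $\varphi^k$ refer to these limiting forms. For small $h$, Eq. (6) contracts by the factor $1-h$, so the replacement is valid uniformly in $k$.

Apply Theorem 3 with $\delta=n^{-1/4}$. As $n\to\infty$ and then $\varepsilon\to0$,
$$\varepsilon^{-1}\langle f(z^k),p-z^k\rangle\longrightarrow\int f\,(e-\varphi^k)$$
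in probability, uniformly in $k$. Thus $e-\varphi^k$ is the miscalibration that remains.

Write $e=\sum_{m\ge1}e_m\Lambda_m$, where $\Lambda_m$ are the orthonormal Legendre polynomials on $[0,1]$.

**Corollary 3.1.**

*(a) If $\sigma=1$, then for every $\Phi$, $\lambda$ and $k$,*
$$\int e\,(e-\varphi^k)\ge\tfrac23\|e\|^2 .$$

*(b) Suppose that the functions $\varphi(\cdot)$ are dense in $C^1[0,1]$, as they are for a Gaussian kernel of any width. As $k\to\infty$ and then $\lambda\to\infty$, the measured residual $b-(S+\sigma N)\varphi^k$ tends to zero, and*
$$\varphi^k\longrightarrow\sum_{m\ge1}\frac{e_m}{1+\sigma m(m+1)}\Lambda_m\quad\text{in }L^2 .$$

*(c) In the setting of (b), add one shared parameter with feature $\Lambda_m(u_i)$. Consider new inputs with the same $u_i$ and $p_i$, on which only this parameter acts. Training removes the fraction $1/(2+\sigma m(m+1))$ of their degree-$m$ miscalibration.*

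For the linear component, exact gradients remove one third of the error, and detached gradients remove all of it. On the new inputs in (c), the fractions are one quarter and one half. None of these numbers depends on the kernel.

*Proof.* Put $B=S+\sigma N$, and let $\|\varphi\|_B^2$ denote its quadratic form.

(a) Eq. (6) gives $\varphi^k=g_k(B)b$, where $0\le g_k(x)\le\lambda/(1+\lambda x)$ on the spectrum of $B$. Since $xg_k(x)^2\le g_k(x)$,
$$\|\varphi^k\|_B^2\le X:=\int e\varphi^k .$$
Cauchy–Schwarz gives $X^2\le\|e\|^2\int(\varphi^k)^2$. Also $X=-\int E\,(\varphi^k)'$, so Cauchy–Schwarz and Lemma 1.2 give
$$2X^2\le\|e\|^2\int t(1-t)\big((\varphi^k)'\big)^2 .$$
Adding the two bounds yields $3X^2\le\|e\|^2X$. Hence $X\le\|e\|^2/3$.

(b) Legendre's equation is $-(t(1-t)\Lambda_m')'=m(m+1)\Lambda_m$. The displayed series $\varphi_*$ therefore converges in the completion of $C^1[0,1]$ under $\|\cdot\|_B$, and $\langle\varphi_*,\varphi\rangle_B=\int e\varphi$.

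As $k\to\infty$, Eq. (6) converges to the minimizer of
$$\lambda^{-1}\|\varphi\|_{\mathcal H}^2+\|\varphi-\varphi_*\|_B^2 .$$
By density, the minimum tends to zero as $\lambda\to\infty$. Both the $L^2$ error and $\|b-B\varphi\|_{\mathcal H}$ are at most a constant times $\|\varphi-\varphi_*\|_B$.

(c) The shared parameter adds $(\int\Lambda_m\varphi)^2$ to the form of $S$. It changes $\Theta_{ii}$ by only $O(1/n)$. The argument of (b) now gives the degree-$m$ coefficient $e_m/(2+\sigma m(m+1))$. On the new inputs, $\tilde JJ^*\varphi(p)$ tends to $\Lambda_m\int\Lambda_m\varphi$. ∎

## 7 Conclusions

The indicators in ESD remove the part of the gradient that moves each example according to its own label. In our model this decides the outcome: minimizers stay miscalibrated, while backpropagation is consistent and needs no early stopping. For smooth measures, detaching the weights gives the same protection to first order.

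These results concern a quadratic model of the NLL, a fixed class and full-batch updates. Theorems 1 and 2 use evenly spaced initial confidences and fresh labels at the calibration inputs. Theorem 3 allows general linear models and new inputs, but it requires a miscalibration that is small in terms of $\Phi$ and $\lambda$. It also excludes the Laplace kernel, whose minimizers are covered by Theorem 1. We have not measured how much of ESD's advantage on deep networks comes from this mechanism.

## Appendix A: Proof that Backpropagating ESD Is Consistent

We compare Eq. (4) with a noiseless iteration in which the ranks never change. For functions on $[0,1]$, define
$$(Kg)(t)=\int_t^1\!\!\int_0^sg(x)\,dx\,ds,\qquad w^0=0,\qquad w^{k+1}=(1-h)w^k+h\lambda K(e-w^k).$$
Put $G^k(t)=\int_0^t(e-w^k)$. Constants in this appendix depend only on $e$.

*Proof of Theorem 2.* Let $\delta=\sqrt{\log n/n}$. The maximal form of Hoeffding's (1963) inequality gives
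$$\mathbb P\Big(\max_l\Big|\frac1n\sum_{j\le l}\xi_j\Big|>\delta\Big)\le2\exp(-2n\delta^2)=2n^{-2}.$$
We work outside this event. The rest of the proof is deterministic.

Define the tracking error and the length of the longest inversion by
$$d^k=z^k-u-w^k(u),\qquad \rho_k=\max\{u_j-u_i:\ i\le j,\ z_j^k\le z_i^k\}.$$
By definition,
$$I(z_j^k\le z_l^k)=I(j\le l)\quad\text{unless }0<|u_j-u_l|\le\rho_k. \tag{8}$$

We prove by induction that $\rho_k\le\delta$ and $\|d^k\|_\infty\le1$. Both quantities vanish at $k=0$. Assume the bounds for every $s<k$.

By Lemma 2.1(a) below and $w^s(1)=0$, we have $|w^s|\le2/5$. The functions $e-w^s$ and $G^s$ are therefore 1-Lipschitz and bounded by one. Also $|r_i^s|\le3$. Restoring repeated indices in Eq. (3) gives
$$v_i^s=\frac1n\sum_lI(z_i^s\le z_l^s)\,D^s(z_l^s)+O(1/n), \tag{9}$$
where $r^s$, $v^s$ and $D^s$ are computed from $z^s$.

**Step 1: short inversions imply a small tracking error.** Let $(Ad)_l=\frac1n\sum_{j\le l}d_j$. Then $\|Ad\|_\infty\le\|d\|$ and $\|A^\top Ad\|_\infty\le\|d\|$, so $0\preceq A^\top A\preceq\mathrm{Id}$.

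Since $r^s=\xi+(e-w^s)(u)-d^s$, Eq. (8) gives
$$D^s(z_l^s)=G^s(u_l)-(Ad^s)_l+O(\delta). \tag{10}$$
Substitute this into Eq. (9) and use Eq. (8) again. Uniformly over coordinates,
$$d^{s+1}=\big((1-h)\mathrm{Id}-h\lambda A^\top A\big)d^s+O(h\lambda\delta).$$
The matrix is symmetric with spectrum in $[0,1-h]$. Summing the errors gives the first bound below. Inserting that bound into the same recursion gives the second:
$$\|d^s\|\le C\lambda\delta,\qquad\|d^s\|_\infty\le C\lambda^2\delta\qquad(s\le k). \tag{11}$$
For $c<1/4$ and large $n$, this proves $\|d^k\|_\infty\le1$. With Eq. (10), it also gives $|D^s(z_l^s)-G^s(u_l)|\le C\lambda\delta$ for $s<k$.

**Step 2: inversions stay short.** Fix $i<j$ and put $\Delta=u_j-u_i$. When we form $v_i^s-v_j^s$ from Eq. (9), only indices with $u_i-\rho_s\le u_l\le u_j+\rho_s$ contribute. Replacing $D^s(z_l^s)$ by $G^s(u_l)$ therefore costs at most $C\lambda\delta(\Delta+\rho_s)$.

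Next replace $I(z_i^s\le z_l^s)$ by $I(i\le l)$. Their difference is $+1$ on at most $n\rho_s$ indices and $-1$ on at most $n\rho_s$ indices, and all of these satisfy $|u_l-u_i|\le\rho_s$. Comparing $G^s(u_l)$ with $G^s(u_i)$ bounds the cost by $\rho_s\|G^s\|_\infty+2\rho_s^2$. The same holds for $j$. What remains is a Riemann sum, so
$$\Big|v_i^s-v_j^s-\int_{u_i}^{u_j}G^s\Big|\le2\rho_s\|G^s\|_\infty+C\lambda\delta(\Delta+\rho_s)+C/n .$$
Take $n$ so large that $C\lambda^2\delta\le0.01$. By Lemma 2.1(b), $\lambda$ times the right side is at most
$$(0.51+2\beta_s)\rho_s+0.01\Delta+C\lambda/n .$$

For $t\le k$, unrolling the two iterations gives
$$z^t=u+\lambda\sum_{s<t}h(1-h)^{t-1-s}v^s,\qquad w^t=\lambda\sum_{s<t}h(1-h)^{t-1-s}K(e-w^s).$$
The weights $h(1-h)^{t-1-s}$ are at most $h$ and sum to at most one. Lemma 2.1(a) gives $\Delta+w^t(u_j)-w^t(u_i)\ge0.6\Delta$. Writing $\rho_t^*=\max_{s\le t}\rho_s$, we obtain
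$$z_j^t-z_i^t\ge0.59\Delta-0.51\rho_t^*-2\sum_{s<t}h\beta_s\rho_s^*-C\lambda/n .$$
The left side is nonpositive for an inverted pair. Hence
$$0.59\rho_t\le0.51\rho_t^*+2\sum_{s<t}h\beta_s\rho_s^*+C\lambda/n .$$
The right side is nondecreasing in $t$, so we may replace $\rho_t$ by $\rho_t^*$ on the left. The discrete Gronwall inequality and Lemma 2.1(b) then give
$$\rho_k^*\le\frac{C\lambda}n\exp\Big(25\sum_sh\beta_s\Big)\le\frac{C'\lambda^{C'}}n .$$
This is at most $\delta$ when $cC'<1/2$ and $n$ is large. No constant depends on $k$, so the induction is complete.

Finally, $\|z^k-p\|\le\|d^k\|+\|e-w^k\|+1/n$. Eq. (11) and Lemma 2.1(c) finish the proof. ∎

**Lemma 2.1.** *Let $\lambda\ge1$ and $0<h\le1/(1+\lambda)$. For every $k$:*

*(a) $\|(w^k)'\|_\infty\le2/5$.*

*(b) $\lambda\|G^k\|_\infty\le\frac14+\beta_k$, where $\beta_k\ge0$ and $\sum_kh\beta_k\le C(1+\log\lambda)$.*

*(c) $\|e-w^k\|\le1/(8\sqrt\lambda)+(1-h)^k$.*

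*Proof.* For $m\ge0$, put $\omega_m=(m+\frac12)\pi$. The functions $\cos(\omega_mt)$ form an orthogonal eigenbasis of $K$. The eigenvalues are $\kappa_m=\omega_m^{-2}$, and $\sum_m\kappa_m=1/2$.

Since $e(1)=0$, we can write
$$e'=\sum_mc_m\sin(\omega_mt),\qquad e=-\sum_m\frac{c_m}{\omega_m}\cos(\omega_mt).$$
Parseval's identity gives $|c_m|\le\sqrt2/4$, and integration by parts gives $|c_m|\le C/\omega_m$. Put
$$\mu_m=\frac{\lambda\kappa_m}{1+\lambda\kappa_m},\qquad x_m=h(1+\lambda\kappa_m)\in[h,1].$$
The coefficients of $w^k$ are those of $e$ multiplied by $\mu_m(1-(1-x_m)^k)$. Let $w^\infty$ be the function with multipliers $\mu_m$.

We use one fact about multipliers. Extend $e'$ to be odd about $0$ and even about $1$. Convolution with an even integrable function $q$ multiplies $c_m$ by $\hat q(\omega_m)$, where $\hat q(\omega)=\int q(t)\cos(\omega t)\,dt$. Thus
$$\Big\|\sum_m\hat q(\omega_m)c_m\sin(\omega_mt)\Big\|_\infty\le\tfrac14\|q\|_{L^1(\mathbb R)}. \tag{12}$$

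(a) Take $\hat q(\omega)=1-\exp(-\omega^{-2})$, which lies in $H^1(\mathbb R)$. The Carlson–Beurling inequality states that
$$\|q\|_{L^1}^2\le\|\hat q\|_{L^2}\|\hat q'\|_{L^2}.$$
It follows from Cauchy–Schwarz with the weight $a^2+t^2$, optimization over $a$, and Plancherel's identity. The substitution $\omega\mapsto1/\omega$ gives
$$\|\hat q\|_{L^2}^2=2\sqrt\pi\,(2-\sqrt2),\qquad\|\hat q'\|_{L^2}^2=\frac{3\sqrt\pi}{4\sqrt2}.$$
Their product is $\frac{3\pi}2(\sqrt2-1)<2$, so $\|q\|_{L^1}<1.2$. By dilation, Eq. (12) gives the bound $0.3$ for each multiplier $1-\exp(-\tau\kappa_m)$ with $\tau\ge0$.

With $T=kh$, the identity
$$\mu_m\big(1-\exp(-kx_m)\big)=\exp(-T)\big(1-\exp(-T\lambda\kappa_m)\big)+\int_0^T\exp(-s)\big(1-\exp(-s\lambda\kappa_m)\big)\,ds$$
expresses the left side as a convex combination of these multipliers. It therefore obeys the same bound $0.3$.

For $0\le x\le1$,
$$0\le\exp(-kx)-(1-x)^k\le\tfrac12kx^2\exp(-(k-1)x)\le x/2 .$$
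The actual multiplier of $w^k$ thus differs from the preceding one by at most $\mu_mx_m/2=h\lambda\kappa_m/2\le\kappa_m/2$. Hence
$$\|(w^k)'\|_\infty\le0.3+\sum_m|c_m|\kappa_m/2\le0.3+\sqrt2/16<0.4 .$$

(b) The multiplier $\lambda/(\lambda+\omega^2)$ is the transform of the probability density $\frac12\sqrt\lambda\exp(-\sqrt\lambda|t|)$. So Eq. (12) gives $|(w^\infty)'|\le1/4$. Differentiating $w^\infty=\lambda K(e-w^\infty)$ shows that $\lambda|\int_0^t(e-w^\infty)|\le1/4$.

The remaining term $\lambda\int_0^t(w^\infty-w^k)$ is bounded in absolute value by
$$\beta_k=\lambda\sum_m\mu_m\kappa_m|c_m|(1-x_m)^k .$$
Summing the geometric series,
$$\sum_kh\beta_k=\sum_m\mu_m^2|c_m|\le C\sum_m\frac{\min(1,\lambda/\omega_m^2)}{\omega_m}\le C(1+\log\lambda).$$

(c) The coefficients of $e-w^\infty$ have absolute value $|c_m|\omega_m/(\lambda+\omega_m^2)\le|c_m|/(2\sqrt\lambda)$. So $\|e-w^\infty\|\le\|e'\|/(2\sqrt\lambda)\le1/(8\sqrt\lambda)$. Also $\|w^\infty-w^k\|\le(1-h)^k\|e\|\le(1-h)^k$. ∎

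## Appendix B: Proof of the First-Order Generalization Gap

*Proof of Theorem 3.* Define $P,Q:\mathcal H\to\mathbb R^n$ by
$$(P\varphi)_i=\varphi(p_i),\qquad(Q\varphi)_i=\xi_i\varphi'(p_i).$$
Both have Hilbert–Schmidt norm at most $C$. Moreover $b=P^*(p-a)$ and $S=P^*\Theta P$. We work on the event of Lemma 3.2 below.

Since $\Phi$ is $C^2$ with compact support, the map $z\mapsto R_z$ is Lipschitz, and Taylor's theorem gives
$$R_z=R_p-(P-Q)^*(z-p)+O(\|z-p\|^2), \tag{13}$$
$$v^\sigma(z)=(P-\sigma Q)R_z+O(\|R_z\|_{\mathcal H}\,\|z-p\|). \tag{14}$$
The errors are measured in $\mathcal H$ and in $\|\cdot\|$, respectively.

Put $\eta=\varepsilon+\delta$, and define $\psi^0=0$ and $\psi^{s+1}=(1-h)\psi^s+h\lambda R_{z^s}$. We show by induction that $|\theta^k|\le M\eta$, for a constant $M\ge1$ chosen below. Until then, implied constants do not depend on $M$.

Assume the bound for $s<k$. For these $s$, both $\|z^s-p\|$ and $\|R_{z^s}\|_{\mathcal H}$ are $O(M\eta)$. Hence $\|\psi^s\|_{\mathcal H}=O(M\eta)$ for $s\le k$. Eqs. (5) and (14) give
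$$\theta^s=J^*(P-\sigma Q)\psi^s+O(M^2\eta^2)\qquad(s\le k). \tag{15}$$

By Lemma 3.2,
$$(P-Q)^*\Theta(P-\sigma Q)=S+\sigma N+O(\delta).$$
Substituting $z^s-p=J\theta^s-(p-a)$ and Eq. (15) into Eq. (13) therefore gives
$$R_{z^s}=b-(S+\sigma N)\psi^s+O(\delta+M^2\eta^2)\qquad(s<k). \tag{16}$$

For small enough $h$, the operator $(1-h)\mathrm{Id}-h\lambda(S+\sigma N)$ has spectrum in $[0,1-h]$. Comparing the recursion for $\psi^s$ with Eq. (6) yields
$$\psi^s=\varphi^s+O(\delta+M^2\eta^2),\qquad\|\varphi^s\|_{\mathcal H}\le\lambda\|b\|_{\mathcal H}=O(\varepsilon)\qquad(s\le k). \tag{17}$$
By Eq. (15), $|\theta^k|\le C_0(\eta+M^2\eta^2)$, where $C_0\ge1$ does not depend on $M$ or $k$. Choosing $M=2C_0$ and requiring $\eta\le M^{-2}$ completes the induction.

Eqs. (16) and (17) prove the first assertion. For the second, the Lipschitz property of $f$ gives
$$\langle f(\tilde z^k),\tilde p-\tilde z^k\rangle=\langle f(\tilde p),\tilde p-\tilde a-\tilde J\theta^k\rangle+O(\eta^2).$$
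Substitute Eqs. (15) and (17). The term containing $Q$ is $\sigma\langle Q^*J\tilde J^*f(\tilde p),\varphi^k\rangle_{\mathcal H}$, which is $O(\delta)$ by Lemma 3.2. ∎

**Lemma 3.2.** *With probability at least $1-C/(n\delta^2)$, each of*
$$R_p,\qquad Q^*(p-a),\qquad Q^*J\tilde J^*f(\tilde p),\qquad Q^*\Theta P,\qquad Q^*\Theta Q-N$$
*has norm at most $\delta$.*

*Proof.* By Markov's inequality, it suffices to bound each expected squared norm by $C/n$. For operators we use the Hilbert–Schmidt norm, which dominates the operator norm.

The $\xi_i$ are independent, centered and bounded by one. This handles $R_p=\frac1n\sum_i\xi_i\Phi(p_i)$. It also gives, for any deterministic $x$,
$$\mathbb E\|Q^*x\|_{\mathcal H}^2=\mathbb E\Big\|\frac1n\sum_i\xi_ix_i\Phi'(p_i)\Big\|_{\mathcal H}^2\le\frac{C\|x\|^2}n .$$
This handles the next two quantities. Summing it over an orthonormal basis of $\mathcal H$ gives $\mathbb E\|Q^*\Theta P\|_{\mathrm{HS}}^2\le C\|\Theta P\|_{\mathrm{HS}}^2/n\le C/n$.

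Finally,
$$Q^*\Theta Q=\frac1n\sum_{i,j}\Theta_{ij}\,\xi_i\xi_j\,\Phi'(p_i)\otimes\Phi'(p_j)$$
has expectation $N$. Its centered terms are uncorrelated for different unordered pairs $\{i,j\}$, including pairs with $i=j$. Hence
$$\mathbb E\|Q^*\Theta Q-N\|_{\mathrm{HS}}^2\le\frac C{n^2}\sum_{i,j}\Theta_{ij}^2\le\frac{C\|\Theta\|_{\mathrm{op}}^2}n .\qquad∎$$
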